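# A Direct Convergence Proof for the Spectral Conjugate Gradient Like Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Ibrahim, Muangchoo, Abubakar, Adedokun and Mohammad for their projection method SCPM. As in their analysis, the mapping is monotone and Lipschitz continuous, it has a zero in the closed convex feasible set, and the line search carries the usual sign. We show that each iteration lowers the squared distance to any solution by at least a fixed multiple of the squared residual. The theorem follows by summation, without a boundedness argument, subsequences or contradiction. The same inequality gives convergence of the iterates and an explicit bound on the number of iterations.

**MSC:** 65K05; 65H10; 90C56

**Keywords:** monotone equations; conjugate gradient method; projection method; global convergence

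## 1. Introduction

A standard model for recovering a sparse signal from measurements $b\in\mathbb R^p$ is

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\mu\|x\|_1, \tag{1.1}$$

with $A\in\mathbb R^{p\times n}$ and $\mu>0$. Xiao et al. [1, 2] approached it through a constrained equation

$$F(x)=0,\qquad x\in\Omega, \tag{1.2}$$

with $\Omega$ closed and convex. Following this approach, Ibrahim et al. [3] designed the method SCPM, based on the hyperplane projection of Solodov and Svaiter [4]. Their main result [3, Theorem 3.5] is that $\liminf_k\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz continuous. It tacitly assumes that (1.2) is solvable, and the printed line search has a sign misprint. Remarks 2.2 and 3.2 explain both points.

The convergence proofs that we know for methods of this kind have three stages.

1. The iterates, directions and trial values are shown to be bounded.
2. The trial displacements $t_k\|d_k\|$ are shown to tend to zero, usually by summing their fourth powers.
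3. The last step size rejected by the line search is used to transfer this limit to the residuals.

In [3], the third stage combines a step size lemma with an argument by contradiction. Hamiss et al. [5, Theorem 2] have a shorter third stage for a related method, but it still rests on the first two. The proofs in [4], [5, Theorem 1] and [6, Theorem 4.1] pass to convergent subsequences instead, which has the merit of not requiring a Lipschitz constant. See also [7] for a general framework.

Under the hypotheses of [3], all three stages can be omitted. The distance from the iterate to the separating hyperplane is a quotient. Its numerator is at least a constant times $\|d_k\|^2$, because one fixed step size passes the line search at every iteration. Its denominator is at most a constant times $\|d_k\|$. Cancelling one factor $\|d_k\|$ leads to

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma^2\|F(x_k)\|^2 \tag{1.3}$$

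for every solution $x^*$, with an explicit $\gamma>0$. Thus the residuals are square summable, which is stronger than the conclusion in [3].

The tools are known, and our contribution is the shorter argument. The projection estimate (3.7) is due to Solodov and Svaiter [4]. The line search goes back to Zhang and Zhou [8], and uniform lower bounds for its step are standard [6, Lemma 4.3]. Directions with the orthogonal form used in Lemma 2.3 appear in Cheng [9]. Inequalities of the type (1.3) are classical for extragradient and related projection methods [10, 11], and nonasymptotic rates are known for other derivative-free projection methods [12]. The closest calculation that we know is that of Jin et al. [6, Theorem 4.2]. Having already proved convergence, they bound the same denominator by a multiple of the distance to the solution set, and obtain a rate under an error bound. Bounding it by a multiple of $\|d_k\|$ takes one line and produces the cancellation above.

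Section 2 recalls the method and proves one inequality for its directions. Section 3 proves the theorem. No lemma of [3] is used.

## 2. Preliminaries and Algorithm

Let $F:\mathbb R^n\to\mathbb R^n$, and let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. We write $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(x_k)$. The nearest point map $P_\Omega$ has the elementary property

$$\|P_\Omega(x)-y\|\le\|x-y\|\qquad(x\in\mathbb R^n,\ y\in\Omega). \tag{2.1}$$

The directions of SCPM are $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-N_kF_k+\beta_kd_{k-1},\qquad \beta_k=\tau\frac{\|F_k\|}{\|d_{k-1}\|},\qquad N_k=c+\tau\frac{F_k^Td_{k-1}}{\|F_k\|\|d_{k-1}\|}. \tag{2.2}$$

**Algorithm 2.1** (SCPM [3]).

**Input.** Choose $x_0\in\Omega$, $\tau,\rho\in(0,1)$, $\kappa,\sigma,c>0$ and $\mathit{Tol}\ge0$. Start with $k=0$.

**Step 0.** Stop if $\|F_k\|\le \mathit{Tol}$. Otherwise form $d_k$.

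**Step 1.** Let $t_k$ be the largest $t\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ such that

$$-F(x_k+td_k)^Td_k\ge\sigma t\|d_k\|^2, \tag{2.3}$$

and put $w_k=x_k+t_kd_k$.

**Step 2.** Stop if $w_k$ solves (1.2). Otherwise put

$$x_{k+1}=P_\Omega[x_k-\xi_kF(w_k)],\qquad \xi_k=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}. \tag{2.4}$$

**Step 3.** Increase $k$ by one and go to Step 0.

We allow $\mathit{Tol}=0$ in order to include the infinite sequences with $F_k\ne0$ that are studied in [3].

**Remark 2.2.** The minus sign in (2.3) is missing from [3, (2.14)], but it is present in the proofs of Lemmas 2.4 and 3.2 of that paper. It is necessary. Take $\Omega=\mathbb R$, $F(x)=x$, $c=1$, $\kappa=2$ and $\sigma\le1/2$. The test without the sign accepts $t_k=2$, and then $x_{k+1}=-x_k$ for all $k$.

**Lemma 2.3.** *Let $m=c/(1+c^2+\tau^2)$. Every direction formed by SCPM satisfies*

$$-F_k^Td_k\ge m\left(\|F_k\|^2+\|d_k\|^2\right). \tag{2.5}$$

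*In particular,*

$$\|d_k\|\ge m\|F_k\|>0. \tag{2.6}$$

*Proof.* For $k=0$, (2.5) holds because $m\le1/2$. For $k\ge1$, formula (2.2) reads

$$d_k=-cF_k+e_k,\qquad e_k=\beta_kd_{k-1}-\frac{F_k^T(\beta_kd_{k-1})}{\|F_k\|^2}F_k .$$

Here $e_k$ is the component of $\beta_kd_{k-1}$ orthogonal to $F_k$, so $\|e_k\|\le\tau\|F_k\|$. Hence $-F_k^Td_k=c\|F_k\|^2$ and $\|d_k\|^2\le(c^2+\tau^2)\|F_k\|^2$, which gives (2.5). The Cauchy–Schwarz inequality gives (2.6). By induction, no denominator in (2.2) vanishes. □

## 3. Global Convergence

**Assumption 3.1.**

- For some $L>0$, we have $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.
- We have $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.
- The solution set $\Omega^*$ of (1.2) is nonempty.

**Remark 3.2.** The first two conditions form Assumption 3.1 of [3]. The third is used there when a solution is chosen in the proof of Lemma 3.3. The theorem is false without it, as $F\equiv1$ on $\mathbb R$ shows.

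Fix one number $\theta\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ with $\theta\le m/(L+\sigma)$, and set

$$\gamma=\frac{\sigma\theta^2m}{m^{-1}+L\kappa}. \tag{3.1}$$

These constants depend only on $L$ and the parameters of the method.

**Lemma 3.3.** *Under Assumption 3.1, the step size in Step 1 exists and satisfies $\theta\le t_k\le\kappa$.*

*Proof.* The step $\theta$ passes the test (2.3), since Lipschitz continuity and (2.5) give

$$-F(x_k+\theta d_k)^Td_k\ge-F_k^Td_k-L\theta\|d_k\|^2\ge(m-L\theta)\|d_k\|^2\ge\sigma\theta\|d_k\|^2.\qquad\square$$

**Theorem 3.4.** *Let Assumption 3.1 hold and let $x^*\in\Omega^*$. Every iteration of Algorithm 2.1 that does not stop in Step 0 produces a point $x_{k+1}$ with*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma^2\|F_k\|^2. \tag{3.2}$$

*Consequently, if the sequence $\{x_k\}$ is infinite, then*

$$\sum_{k=0}^\infty\|F_k\|^2\le\frac{\|x_0-x^*\|^2}{\gamma^2}\qquad\text{and}\qquad\lim_{k\to\infty}\|F_k\|=0. \tag{3.3}$$

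*Proof.* Since $x_k-w_k=-t_kd_k$, the test (2.3) and $t_k\ge\theta$ give

$$F(w_k)^T(x_k-w_k)\ge\sigma\theta^2\|d_k\|^2>0. \tag{3.4}$$

So $F(w_k)\ne0$, and $x_{k+1}$ is defined. Lipschitz continuity, $t_k\le\kappa$ and (2.6) give

$$\|F(w_k)\|\le\|F_k\|+L\kappa\|d_k\|\le(m^{-1}+L\kappa)\|d_k\|. \tag{3.5}$$

Put $u_k=F(w_k)/\|F(w_k)\|$. Dividing (3.4) by (3.5) and using (2.6), we get

$$h_k:=u_k^T(x_k-w_k)\ge\frac{\sigma\theta^2}{m^{-1}+L\kappa}\|d_k\|\ge\gamma\|F_k\|. \tag{3.6}$$

Monotonicity and $F(x^*)=0$ give $u_k^T(w_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge h_k$. The update (2.4) is $x_{k+1}=P_\Omega[x_k-h_ku_k]$, so by (2.1),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2h_ku_k^T(x_k-x^*)+h_k^2\le\|x_k-x^*\|^2-h_k^2. \tag{3.7}$$

Together with (3.6), this proves (3.2). Summing (3.2) over $k$ proves (3.3). □

This establishes [3, Theorem 3.5] for every admissible choice of parameters. What follows is not needed for that result.

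**Corollary 3.5.** *Let Assumption 3.1 hold and let $x^*\in\Omega^*$. If $\mathit{Tol}>0$, Algorithm 2.1 stops after at most $\|x_0-x^*\|^2/(\gamma\,\mathit{Tol})^2$ updates. If $\mathit{Tol}=0$, it either stops at a solution of (1.2) or generates a sequence converging to one.*

*Proof.* By (3.2), each update lowers $\|x_k-x^*\|^2$ by at least $(\gamma\,\mathit{Tol})^2$, which proves the first claim. Let $\mathit{Tol}=0$. A stop can only occur in Step 0, at a point of $\Omega^*$. An infinite sequence is bounded by (3.2), so it has a cluster point $\bar x\in\Omega$, and $F(\bar x)=0$ by (3.3). By (3.2) with $x^*=\bar x$, the numbers $\|x_k-\bar x\|$ are nonincreasing. Hence they tend to zero. □

**Remark 3.6.** The proof of Theorem 3.4 uses the directions only through (2.5), and monotonicity only through $F(w_k)^T(w_k-x^*)\ge0$. It uses no compactness. The theorem therefore holds, with the same proof, in any real Hilbert space and for any directions satisfying (2.5) with a fixed $m>0$.

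**Remark 3.7.** The argument also avoids two estimates of [3] that need correction. The maximum in [3, (3.3)] should be a minimum, and the last term of [3, (3.4)] should be divided by $\|F(w_k)\|^2$. For example, take $\Omega=\mathbb R$, $F(x)=x$, $L=c=\sigma=1$, $\kappa=1/4$, $\rho=3/4$ and $x_0=12$. Then $t_0=1/4$ and $x_1=w_0=9$, while the printed estimates would give $1/4\ge3/8$ and $81\le63$.
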